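# Aggregated Mondrian Forests on Restricted Partitions: Adaptive Rates at Every Step and the Limits of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated Mondrian Forests (AMF) average online random trees, each of which mixes all its prunings by Context Tree Weighting. The existing theory covers a time-randomized predictor built on unrestricted partitions. The practical algorithm inserts new splits above old ones and predicts with its current state, and it has had no guarantee. We show that the known regret bounds fail for it, while its statistical guarantees hold in greater generality. At every step and for every distribution, it satisfies a local oracle inequality with a dimension-free constant, including at the Bayesian learning rate used for classification. It is therefore universally consistent, and adapts to the local regularity $\beta\le1$ and to the intrinsic dimension. The restriction $\beta\le 1$ is sharp: in regression with $\beta>1$, AMF misses the minimax rate by a power of the sample size, for every number of trees and every admissible learning rate. Finally, a change of prior restores logarithmic regret on all sequences at the same computational cost.

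## 1 Introduction

Let $(x_1,y_1),(x_2,y_2),\dots$ be independent copies of a pair $(x,y)\in\mathbf R^d\times\mathcal Y$, revealed one at a time. After $n$ steps, an online learner holds an estimate $\widehat f_n$ of $f=\mathbb E[y\mid x=\cdot\,]$.

Mourtada, Gaïffas and Scornet (2019), hereafter MGS, proposed AMF for this task. They proved regret bounds and adaptive minimax rates for one version of it. Their experiments use another version, described in their Section 4, which keeps only the splits that separate sample points and drops the online to batch conversion. They left its analysis open, because a new split can appear above existing ones and change the prior on prunings. They also noted that known results on the benefit of averaging for smooth functions do not apply to AMF.

This paper treats both questions. From now on, AMF refers to the practical version.

- **The current predictor is nearly as good as the best pruning, in every region** (Theorem 1). No assumption is made on the distribution of the features. Universal consistency and adaptive rates follow (Corollaries 1 and 2).
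- **Averaging aggregated trees does not give minimax rates beyond Lipschitz regularity** (Theorem 2). At a fixed learning rate, even an infinite forest has the worst-case rate of a single tree on affine functions, up to logarithms. No smaller learning rate makes it minimax.
- **The regret of AMF can be linear** (Proposition 2). A prior that conserves mass under insertions gives logarithmic regret against all prunings of the final tree (Theorem 3).

### 1.1 Restricted Mondrian partitions

The Mondrian process $(\Pi_\lambda)_{\lambda>0}$ on $\mathbf R^d$ is a nested family of random partitions into boxes, refined by binary splits (Roy and Teh, 2009). We use two facts from Mourtada, Gaïffas and Scornet (2020). The second follows from the first by integrating the inverse volume of a cell.

- **(M1)** The cell $C_\lambda(z)$ containing $z$ has the law of $\prod_j[z_j-E_j/\lambda,\,z_j+E'_j/\lambda]$, with independent standard exponentials $E_j,E_j'$. In particular, $z$ and $z'$ share a cell with probability $e^{-\lambda\|z-z'\|_1}$.
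- **(M2)** A box with side lengths $a_1,\dots,a_d$ meets $\prod_j(1+\lambda a_j)$ cells on average.

The nodes of the *restricted tree* $\mathbf T$ of $x_1,\dots,x_N$ are the nonempty sets $v=\{i:x_i\in C\}$, where $C$ is a cell of some $\Pi_\lambda$. An interior node is the disjoint union of its children $v0$ and $v1$. A leaf is a group of equal points.

This tree can be sampled online (Lakshminarayanan, Roy and Teh, 2014). Unless $x_t$ repeats an earlier point, a new split separates it from some node $v$, possibly the root. A new node $v\cup\{t\}$, with children $v$ and $\{t\}$, then takes the place of $v$. We call this an *insertion above $v$*.

### 1.2 Aggregation and prediction functions

We consider the two settings of MGS. In both, the loss is $\ell(\widehat y,y)=D(y,\widehat y)$, and we measure the estimation error by $\rho\le D$.

- **Regression.** Here $\mathcal Y=[-1,1]$ and $D(a,b)=\rho(a,b)=(a-b)^2$. The forecast $\widehat y_v$ of a node is the mean of its labels, or $0$ if it has none. The learning rate is any $\eta\in(0,1/8]$; MGS take $1/8$.
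- **Classification.** Labels are the basis vectors of $\mathbf R^K$, $D$ is the Kullback–Leibler divergence, and $\rho(a,b)=\sum_k(\sqrt{a_k}-\sqrt{b_k})^2$. A node with $m$ labels and class counts $c_k$ uses the Krichevsky–Trofimov (KT) forecast $\widehat y_v(k)=(c_k+1/2)/(m+K/2)$. The learning rate is $\eta=1$.

Let $L_v$ be the cumulative loss of this forecaster run sequentially on the labels of $v$, and let $w_v=e^{-\eta L_v}$. A *pruning* $T$ is a subtree containing the root in which each node has zero or two children. Its set of leaves is $\mathcal L(T)$. Its prior mass is $\pi(T)=2^{-\|T\|}$, where $\|T\|$ counts the nodes of $T$ that are not leaves of $\mathbf T$. The *posterior* is proportional to $\pi(T)\prod_{v\in\mathcal L(T)}w_v$.

Put $\overline w_v=w_v$ and $s_v=1$ at the leaves of $\mathbf T$, and elsewhere
$$\overline w_v=\tfrac12w_v+\tfrac12\overline w_{v0}\overline w_{v1},\qquad s_v=\frac{w_v}{2\overline w_v}.\tag{1}$$
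A posterior draw is generated from the root downwards, stopping at $v$ with probability $s_v$. Thus $v$ is one of its leaves with probability $q_v=s_v\prod_{v'\supsetneq v}(1-s_{v'})$.

To predict at $x$ after $n$ steps, AMF temporarily inserts $x_N=x$ without a label, where $N=n+1$. It evaluates (1) on the resulting tree and returns
$$\widehat f_n(x)=\sum_{v\ni N}q_v\,\widehat y_v .\tag{2}$$
This is Algorithms 4–6 of MGS, with $\overline w$ recomputed along the path after the temporary insertion. The forest $\widehat f_n^{(M)}$ averages (2) over $M\in\{1,2,\dots,\infty\}$ independent Mondrian processes.

### 1.3 Related previous works

**Context Tree Weighting.** Recursion (1) is due to Willems, Shtarkov and Tjalkens (1995) and Helmbold and Schapire (1997). Its regret bound controls only the average risk over time. Bounds on the current predictor usually require tempering the posterior (Catoni, 2004), and prior mass alone does not prevent an untempered posterior from overfitting (Barron, Schervish and Wasserman, 1999).

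**Bayesian trees.** Diaconis and Freedman (1993) and Coram and Lalley (2006) studied the consistency of Bayesian step-function models for binary regression in one dimension. Ročková and van der Pas (2020) and Ročková and Rousseau (2024) obtained rates for Bayesian trees. These rates assume Gaussian noise, regular designs, and priors that penalize large trees more heavily than $\pi$.

**Online adaptation.** Kpotufe and Orabona (2013), Kuzborskij and Cesa-Bianchi (2020) and Liautaud, Gaillard and Wintenberger (2024) designed other online procedures that adapt to dimension or to local regularity. Their analyses do not cover AMF.

**Averaging.** With a common, well-chosen lifetime and a smooth design, Mondrian Forests are minimax for $\beta\le3/2$, and for $\beta\le2$ away from the boundary (Mourtada, Gaïffas and Scornet, 2020; see also Arlot and Genuer, 2014). Mahler (2026) proves lower bounds for averages of other random trees, whose fits are linear in the labels. In AMF, the depth at which each tree predicts depends on the labels.

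### 1.4 Organization of the paper

Section 2 states the statistical results and Section 3 the regret bounds. Section 4 concludes, and Section 5 contains the proofs.

## 2 Theoretical guarantees

### 2.1 An oracle inequality without online to batch conversion

Write $f_i=f(x_i)$, and let $\bar g_v$ be the mean of a sequence $(g_i)$ over $i\in v$. The approximation error of a node $u$ is
$$\Delta(u)=\sum_{i\in u}D(f_i,\bar f_u)=\min_c\sum_{i\in u}D(f_i,c).$$

**Theorem 1.** *In both settings, for every distribution of $(x,y)$, every $n\ge1$, every $M$ and every Borel set $A\subseteq\mathbf R^d$,*
$$\mathbb E\big[\mathbf 1(x\in A)\,\rho(\widehat f_n^{(M)}(x),f(x))\big]\le\frac{C}{n+1}\,\mathbb E\Big[\min_T\Big\{\sum_{u\in\mathcal L_A(T)}\Delta(u)+\frac1\eta\sum_{u\in\mathcal L(T)}\log(2|u|)\Big\}\Big].$$
*Here $T$ ranges over the prunings of the restricted tree of $x_1,\dots,x_{n+1}$, and $\mathcal L_A(T)$ is the set of its leaves that contain a sample point in $A$. The constant $C$ is universal in regression and depends only on $K$ in classification.*

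The comparator may depend on the features and on the realized tree. Empty cells cost nothing. Leaves outside $A$ contribute no approximation error, so irregularity of $f$ elsewhere does not enter the bound on $A$.

The left-hand side concerns the predictor held at step $n$. In classification it also controls the excess log-loss, up to a factor $O(\log(2n+K))$. Indeed, predicted probabilities are at least $1/(2n+K)$, and $D(a,b)\le(2+\log\max_k a_k/b_k)\rho(a,b)$ (Birgé and Massart, 1998, Lemma 5).

Theorem 1 comes from a property of Context Tree Weighting on arbitrary trees.

**Proposition 1.** *Let $\mathbf T$ be any binary hierarchy of nonempty subsets of $\{1,\dots,N\}$. Let the labels $y_i$ be independent with means $f_i$, and presented in an independent uniformly random order. Let $\widehat p_i$ be the prediction (2) for index $i$, computed on $\mathbf T$ with $y_i$ withheld. For every pruning $T$ and every $\mathcal A\subseteq\mathcal L(T)$,*
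$$\sum_{u\in\mathcal A}\sum_{i\in u}\mathbb E\,\rho(\widehat p_i,f_i)\le C\Big(\sum_{u\in\mathcal A}\Delta(u)+\frac1\eta\sum_{u\in\mathcal L(T)}\log(2|u|)\Big).$$

The main difficulty is overfitting. The prior is a critical branching process, so its tail on the size of $T$ gives no uniform exponential control. The proof obtains this control from the labels. In classification, it uses the fact that the KT mixture on a large node is nearly singular with respect to every product distribution.

### 2.2 Consistency and adaptive minimax rates

**Corollary 1.** *For fixed $\eta$ and every distribution of $(x,y)$ on $\mathbf R^d\times\mathcal Y$, we have $\mathbb E\,\rho(\widehat f_n^{(M)}(x),f(x))\to0$, uniformly in $M$.*

The features need neither a density nor any moment.

**Corollary 2.** *Let $\beta\in(0,1]$, $s>0$ and $n\ge3$. Assume that for each $r\in(0,1]$, the set $A$ is covered by at most $\Lambda r^{-s}$ boxes whose side lengths sum to at most $r$. Assume also that*
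$$D(f(z'),f(z))\le H^2\|z-z'\|_1^{2\beta}$$
*for all $z\in A$ and all $z'$ in the support of $x$.*

*(i) If $\mathbb P(x\in A)=1$, then*
$$\mathbb E\,\rho(\widehat f^{(M)}_n(x),f(x))\le C'\Big(\frac{\min(d,\log n)^s\log n}{n}\Big)^{2\beta/(2\beta+s)},$$
*where $C'$ depends only on $K,\eta,H,\Lambda$.*

*(ii) If $A\subseteq[0,1]^d$ and $x\in[0,1]^d$ almost surely, then*
$$\mathbb E\big[\mathbf 1(x\in A)\rho(\widehat f^{(M)}_n(x),f(x))\big]=O\big((\log n/n)^{2\beta/(2\beta+s)}\big).$$

In regression, the assumption on $f$ is Hölder continuity at the points of $A$. In classification, it holds for Hölder class probabilities bounded away from zero. For integer $s$, the exponent is minimax (Stone, 1982).

Part (i) allows an arbitrarily large ambient dimension. Part (ii) holds simultaneously in regions with different $\beta$ and $s$. It accounts for the local adaptation that MGS observed numerically.

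### 2.3 The limits of averaging

Consider regression with $x$ uniform on $[0,1]^d$ and $y\in\{-1,1\}$. Let $\mathcal H^\beta$ be the set of functions bounded by $1/2$ in the unit Hölder ball of order $\beta$. Put
$$R_n(f;\eta,M)=\mathbb E\big[(\widehat f_n^{(M)}(x)-f(x))^2\big].$$

**Theorem 2.** *Let $d\ge1$ and $\beta>1$. There are $c,\varepsilon>0$ such that the following hold for all large $n$.*

*(i) For every $\eta\in[1/n,1/8]$ and every $M\le\infty$, some affine $f\in\mathcal H^\beta$ satisfies*
$$R_n(f;\eta,M)\ge c\,\eta^d\,n^{-2/(d+2)}(\log n)^{-2d(d+1)}.$$

*(ii) Even when $\eta$ and $M$ are tuned with knowledge of $n$ and $\beta$,*
$$\inf_{\eta\in(0,1/8],\ M\le\infty}\ \sup_{f\in\mathcal H^\beta}R_n(f;\eta,M)\ge n^{-2\beta/(2\beta+d)+\varepsilon}.$$

With Corollary 2, this determines the worst-case risk at a fixed learning rate. For every $\beta>0$ and every number of trees, it is
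$$n^{-2\min(\beta,1)/(2\min(\beta,1)+d)}$$
up to logarithmic factors.

Each tree refines its cells until its own bias matches its variance. Averaging can then reduce the bias, but the variance remains. A small learning rate gives larger cells, but then the trees ignore oscillations that a minimax estimator must recover.

## 3 Regret bounds

In this section the data are an arbitrary sequence. On unrestricted partitions, MGS bound the regret against a constant by $O(\log n)$. This fails on restricted partitions.

**Proposition 2.** *Let $d=1$ and $x_t=2^{t-n}$ for $t\le n$. Let all labels equal $1$ in regression, or all belong to one class in classification. For every $\eta$ and $M$, the expected cumulative loss of AMF is at least $(n-1)/144$, whereas the best constant has zero loss.*

The cause is that an insertion can increase the total weight $\overline w_{\rm root}$. To prevent this, store one more number $a_v$ in each node and replace (1) by
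$$\overline w_v=a_vw_v+\overline w_{v0}\overline w_{v1},\qquad s_v=a_vw_v/\overline w_v,\tag{3}$$
omitting the product at leaves. The first leaf has $a=1$. At an insertion above a node $v$ with $m$ points and current value $a$, set
$$a_{v\cup\{t\}}=\frac{ma}{m+1},\qquad a_v=\frac a{m+1},\qquad a_{\{t\}}=1.\tag{4}$$
Updates and predictions still visit a single path. Giving new experts a share of existing mass is a familiar device (see Mourtada and Maillard, 2017). It is exact here because $v$ and its new parent have seen the same labels.

**Theorem 3.** *With rules (3)–(4), for every sequence, every realization of the insertions and every pruning $T$ of the final tree,*
$$\sum_{t=1}^n\ell(\widehat f_{t-1}(x_t),y_t)\le\sum_{u\in\mathcal L(T)}L_u+\frac1\eta\sum_{v\in T}\log|v|.$$
*In particular, the regret against any function constant on the leaves of $T$ is at most $C\eta^{-1}|\mathcal L(T)|\log(2n)$.*

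## 4 Conclusion

On i.i.d. data, the practical version of AMF needs no time averaging and no assumption on the features. It adapts locally to dimension and to regularity up to order one, and no admissible tuning makes it minimax beyond that order. On arbitrary sequences its prior must be changed, and rule (4) suffices.

Some questions remain. The leading constant in Theorem 1 is not one, and regression labels are assumed bounded. Theorem 2 does not give the exact exponent for vanishing learning rates. We have not addressed online feature selection, which MGS also raise.

## 5 Proofs

We write $a\lesssim b$ for $a\le Cb$. In Section 5.1, constants depend only on $K$.

The function $\rho$ is bounded and convex, and $\sqrt\rho$ is a metric. We often use the Bregman identity
$$\sum_{i\in v}D(g_i,c)=\sum_{i\in v}D(g_i,\bar g_v)+|v|D(\bar g_v,c).\tag{5}$$

### 5.1 Proofs of Theorem 1 and Proposition 1

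We work in the setting of Proposition 1. Generate the order by independent uniform time stamps, so that disjoint nodes carry independent data. The quantities $L_v,w_v,s_v,q_v$ now use all $N$ labels, and a superscript $-i$ indicates that $y_i$ is withheld.

Let $S_v=\sum_{i\in v}D(y_i,\bar y_v)$ and $\xi_i=y_i-f_i$. Define the *noise* of a node by
$$\nu_v=\begin{cases}1+|v|\,\rho(\bar y_v,\bar f_v)&\text{in classification},\\ |v|\,\bar\xi_v^2+|v|^{-1}\sum_{i\in v}\xi_i^2&\text{in regression, if }|v|\ge2,\\ f_i^2&\text{in regression, if }v=\{i\}.\end{cases}$$

**Lemma 1.** *For every node $v$ and every $i\in v$:*

*(a) $0\le L_v-S_v\lesssim\log(2|v|)$.*

*(b) $\sum_{j\in v}q_v^{-j}\lesssim|v|q_v$. In regression, $q_v^{-i}\lesssim q_v$.*

*(c) $\rho(\widehat y_v^{-i},\bar y_v)\lesssim1/|v|$ and $\rho(\widehat y_v^{-i},f_i)\lesssim\rho(\bar f_v,f_i)+\nu_v/|v|$.*

*Proof.* Let $m=|v|$.

*Classification.* The weight $w_v$ is the probability of the labels under the Dirichlet$(\frac12,\dots,\frac12)$ mixture, and (a) is the classical KT redundancy bound (MGS, Lemma 5). This mixture is exchangeable, so $w_v=w_v^{-i}\,\widehat y_v^{-i}(y_i)$. Therefore
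$$q_v^{-i}=q_v\frac{\widehat p_i(y_i)}{\widehat y_v^{-i}(y_i)}\le q_v\frac{m-1+K/2}{c_{y_i}-1/2},$$
where the $c_k$ are the class counts in $v$. Summing over $i$ gives at most $K^2mq_v$, which proves (b). For (c), use $\rho(\widehat y_v^{-i},\bar y_v)\le\|\widehat y_v^{-i}-\bar y_v\|_1\lesssim1/m$ and the triangle inequality.

*Regression.* Let $e_1,\dots,e_m$ be the successive forecast errors in $v$. The usual update of a sum of squares gives
$$S_v=\sum_k(1-1/k)e_k^2,\qquad L_v-S_v=\sum_ke_k^2/k,$$
which proves (a).

Now delete the $j$-th label. Since $S_v$ is symmetric in the labels, it changes by at most $4$. The second sum loses one term, of size at most $4$. For $k>j$, the term $e_k^2/k$ becomes $e_k'^2/(k-1)$ with $|e_k-e_k'|\le2/(k-1)$, which is a change of $O(k^{-2})$. Hence $|L_v-L_v^{-i}|\lesssim1$. Each pruning has exactly one leaf containing $i$, so (b) follows.

Part (c) is immediate if $m=1$. Otherwise, use $|\widehat y_v^{-i}-\bar y_v|\le2/m$ and
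$$\widehat y_v^{-i}-f_i=\frac m{m-1}(\bar f_v-f_i+\bar\xi_v)-\frac{\xi_i}{m-1}.\qquad\square$$

**Lemma 2.** *For every node $u$ and every sequence $(g_i)$ of predictions,*
$$\sum_{i\in u}\max_{v:\,i\in v\subseteq u}\rho(\bar g_v,g_i)\lesssim\sum_{i\in u}D(g_i,\bar g_u).$$

*Proof.* Draw $i$ uniformly in $u$. The means $\bar g_v$ along its path, followed by $g_i$, form a martingale. By the triangle inequality and $\rho\le D$, it suffices to bound the expected maximum of $\rho(\bar g_v,\bar g_u)$. In regression this is Doob's $L^2$ inequality.

In classification, consider one coordinate, with initial value $c>0$, final value $X$, maximum $X^+$ and minimum $X^-$. Let $\Phi(t)=t\log(t/c)-t+c$. Doob's inequality gives, for $t>c$,
$$(t-c)\,\mathbb P(X^+\ge t)\le\mathbb E[(X-c)\mathbf 1(X^+\ge t)].$$
Integrate against $dt/t$ and put $\tau=\frac12\log(X^+/c)$. By Fenchel's inequality,
$$\mathbb E[X^+-c-2c\tau]\le2\,\mathbb E[(X-c)\tau]\le2\,\mathbb E\Phi(X)+2c\,\mathbb E[e^\tau-1-\tau].$$
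This rearranges to $\mathbb E(\sqrt{X^+}-\sqrt c)^2\le2\,\mathbb E\Phi(X)$.

For the minimum, Doob's $L^2$ inequality gives
$$\mathbb E(\sqrt c-\sqrt{X^-})^2\le\frac{\mathbb E(c-X^-)^2}{c}\le\frac{4\,\mathbb E(c-X)_+^2}c\le8\,\mathbb E\Phi(X).$$
Summing over coordinates concludes the proof. $\square$

The next lemma controls overfitting. Its classification case adapts the fractional moment method for hierarchical pinning models (Giacomin, Lacoin and Toninelli, 2010), whose recursion has the form (1). Fractional moments also appear in the consistency argument of Walker (2004).

**Lemma 3.** *For every node $u$,*
$$\mathbb E\sum_{v\subseteq u}q_v\nu_v\lesssim\Delta(u)+\eta^{-1}\log(2|u|).$$

*Proof.* Let $G_v=w_v\exp(\eta\sum_{i\in v}D(y_i,f_i))$, and define
$$Z_u(\theta)=\sum_{T\text{ rooted at }u}2^{-\|T\|}\prod_{v\in\mathcal L(T)}G_ve^{\theta\nu_v}.$$
We show below that, for a small enough constant $c>0$,
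$$\mathbb E\log Z_u(c\eta)\le1.\tag{6}$$

Assume (6). Conditioning the posterior on reaching $u$ can only increase $q_v$ for $v\subseteq u$. Jensen's inequality under this conditional posterior gives
$$c\eta\sum_{v\subseteq u}q_v\nu_v\le\log Z_u(c\eta)-\log Z_u(0).$$
Moreover $Z_u(0)\ge G_u/2$. By Lemma 1(a) and $S_u\le\sum_{i\in u}D(y_i,\bar f_u)$,
$$-\mathbb E\log G_u\le\eta\big(\Delta(u)+C\log(2|u|)\big).$$
These inequalities and (6) prove the lemma.

*Proof of (6) in classification.* Here $G_v$ is the likelihood ratio of the KT mixture $Q_v$ to the true product law $P_v$. In particular $\mathbb EG_v\le1$ and $\mathbb EZ_v(0)\le1$.

Let $m=|v|$, and let $F$ be the event that the count of class $1$ is within $m^{3/4}$ of its mean under $P_v$. Chebyshev's inequality gives $P_v(F^c)\le m^{-1/2}$. Under $Q_v$, the frequency of class $1$ is within $m^{-1/4}$ of a Beta$(\frac12,\frac{K-1}2)$ variable, except with probability $m^{-1/2}$. This Beta law has a uniformly continuous distribution function. Hence $Q_v(F)\to0$ as $m\to\infty$, uniformly in $(f_i)$. By Cauchy–Schwarz,
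$$\mathbb E\,G_v^{1/2}\le Q_v(F)^{1/2}+P_v(F^c)^{1/2}\longrightarrow0\quad\text{uniformly in }(f_i).$$

A class count $c_k$ with mean $\mu_k$ satisfies $\mathbb P(|\sqrt{c_k}-\sqrt{\mu_k}|\ge t)\le2e^{-t^2}$, by Chernoff's bound. Hölder's inequality then gives $\mathbb Ee^{\nu_v/(2K)}\lesssim1$. By Cauchy–Schwarz again, there is $m_0=m_0(K)$ such that
$$\mathbb E(G_ve^{\theta\nu_v})^{1/4}\le0.1\qquad\text{whenever }|v|>m_0\text{ and }0\le\theta\le1/K.$$

Choose $\theta\in(0,1/K]$ with $e^{\theta m_0}\le1.05$. We prove by induction from the leaves that $\mathbb EZ_v(\theta)^{1/4}\le1.05$.

- If $|v|\le m_0$, the total noise of any pruning of $v$ is at most $3m_0$. Thus $Z_v(\theta)\le e^{3\theta m_0}Z_v(0)$, and Jensen's inequality applies.
- If $|v|>m_0$ and $v$ is a leaf, the previous display applies.
- If $|v|>m_0$ and $v$ is interior, use (1), the subadditivity of $t\mapsto t^{1/4}$ and the independence of the two children:
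$$\mathbb EZ_v(\theta)^{1/4}\le0.1+2^{-1/4}(1.05)^2<1.05.$$

Jensen's inequality now gives (6).

*Proof of (6) in regression.* It suffices to show $\mathbb E[G_ve^{c\eta\nu_v}]\le1$ for every $v$, since independence then gives $\mathbb EZ_u(c\eta)\le1$.

Let $V_v$ be the sum, over $i\in v$, of the squared difference between $f_i$ and the sequential forecast of $y_i$ in $v$. Condition on the order and apply Hoeffding's lemma at each step. For $p>0$,
$$\mathbb E\big[G_v^p\,e^{(p\eta-2p^2\eta^2)V_v}\big]\le1.\tag{7}$$
For a singleton $V_v=\nu_v$, so $p=1$ suffices.

Let $m=|v|\ge2$ and $\sigma^2=m^{-1}\sum_{i\in v}\mathbb E\xi_i^2$. Since $\eta\le1/8$, (7) gives $\mathbb E[G_v^2e^{\eta V_v}]\le1$. Hölder's inequality with exponents $2,4,4$ yields
$$\mathbb E[G_ve^{\theta\nu_v}]\le(\mathbb Ee^{-2\eta V_v})^{1/4}(\mathbb Ee^{4\theta\nu_v})^{1/4}.\tag{8}$$
If $i$ and $j$ are the first two indices of $v$, then $V_v\ge(y_i-f_j)^2$. This last variable lies in $[0,4]$. Its mean is at least $\sigma^2$, because $i$ is uniform in $v$. Hence $\mathbb Ee^{-2\eta V_v}\le1-\eta\sigma^2$.

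For the second factor of (8), let $\varphi_i(t)=\mathbb Ee^{t\xi_i/\sqrt m}$. We have $1\le\varphi_i(t)\le e^{t^2/(2m)}$ and $\varphi_i(t)-1\le t^2e^{2|t|}\,\mathbb E\xi_i^2/(2m)$. Therefore
$$\mathbb Ee^{t\sqrt m\,\bar\xi_v}-1\le\sum_i(\varphi_i(t)-1)\prod_j\varphi_j(t)\le\tfrac12\sigma^2t^2e^{2|t|+t^2/2}.$$
Integrating over $t\sim\mathcal N(0,2b)$ gives $\mathbb Ee^{bm\bar\xi_v^2}\le1+Cb\sigma^2$ for $0\le b\le1/4$. The same bound holds with $m^{-1}\sum_i\xi_i^2$ in place of $m\bar\xi_v^2$, since that variable is bounded and has mean $\sigma^2$.

By Cauchy–Schwarz, $\mathbb Ee^{4\theta\nu_v}\le1+C\theta\sigma^2$ for $\theta\le1/32$. Thus (8) is at most $1$ for $\theta=c\eta$ with $c$ small. $\square$

*Proof of Proposition 1.* Put $P=\eta^{-1}\sum_{u\in\mathcal L(T)}\log(2|u|)$. For $i\in u\in\mathcal A$, convexity gives
$$\rho(\widehat p_i,f_i)\le\sum_{v\ni i}q_v^{-i}\rho(\widehat y_v^{-i},f_i).$$
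We treat separately the nodes below and above $u$.

*Nodes $v\subseteq u$.* By Lemma 1(b,c), their contribution summed over $i\in u$ is at most a constant times
$$\sum_{i\in u}\max_{v:\,i\in v\subseteq u}\rho(\bar f_v,f_i)+\sum_{v\subseteq u}q_v\nu_v .$$
By Lemmas 2 and 3, its expectation is $\lesssim\Delta(u)+\eta^{-1}\log(2|u|)$.

*Nodes $v\supsetneq u$.* These are interior nodes of $T$, and
$$\rho(\widehat y_v^{-i},f_i)\lesssim\frac1{|u|}+\rho(\bar y_u,\bar f_u)+\rho(\bar f_u,f_i)+\rho(\bar y_v,\bar y_u).$$
Since $\mathbb E[|u|\rho(\bar y_u,\bar f_u)]\lesssim1$, the first three terms contribute $\lesssim1+\Delta(u)$ in expectation. It remains to show that the last term contributes $\lesssim P$ in total.

By Lemma 1(b) and $q_v\le s_v$, each node with $s_v<1/|v|$ contributes $O(1)$. There are fewer than $|\mathcal L(T)|$ interior nodes in $T$, so these nodes contribute $\lesssim P$.

Now let $v$ be any interior node of $T$, and let $\mathcal L_v$ be the set of leaves of $T$ below it. Keeping one term in $\overline w_v$ gives
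$$w_v=2s_v\overline w_v\ge s_v4^{-|\mathcal L_v|}\prod_{u\in\mathcal L_v}w_u.$$
Take logarithms, and use Lemma 1(a) and (5):
$$\sum_{u\in\mathcal L_v}|u|D(\bar y_u,\bar y_v)=S_v-\sum_{u\in\mathcal L_v}S_u\lesssim\frac1\eta\Big(\log\frac1{s_v}+\sum_{u\in\mathcal L_v}\log(2|u|)\Big).\tag{9}$$

Among the interior nodes of $T$ with $s_v\ge1/|v|$, consider the maximal ones, which are disjoint. For each of them,
$$\log(1/s_v)\le\log|v|\le\sum_{u\in\mathcal L_v}\log(2|u|).$$
Apply Lemma 2 to such a node, with $g_i=\bar y_u$ for $i\in u\in\mathcal L_v$. It bounds the joint contribution of this node and its descendants in $T$ by a constant times (9). Summing over the maximal nodes gives $\lesssim P$. $\square$

*Proof of Theorem 1.* By convexity we may take $M=1$. Draw $N=n+1$ samples with independent time stamps. Their restricted tree does not depend on their order. Hence, for each $i$, the pair $(x_i,\widehat p_i)$ has the law of $(x,\widehat f_n(x))$. The left-hand side therefore equals
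$$\frac1N\sum_{i=1}^N\mathbb E\big[\mathbf 1(x_i\in A)\rho(\widehat p_i,f_i)\big].$$
Condition on the features and the Mondrian process. Then apply Proposition 1 to the minimizing pruning, with $\mathcal A=\mathcal L_A(T)$. $\square$

### 5.2 Proofs of Corollaries 1 and 2

Let $T_\lambda$ be the pruning whose leaves are the occupied cells of $\Pi_\lambda$, and let $k_\lambda$ be their number. By concavity,
$$\sum_{u\in\mathcal L(T_\lambda)}\log(2|u|)\le k_\lambda\log(2N/k_\lambda).$$
Let $r_i$ be the largest $\ell_1$ distance from $x_i$ to a sample point in its cell. By (M1), $\mathbb P(r_i>t)\le Ne^{-\lambda t}$, and $\lambda r_i$ is dominated by a sum of $2d$ standard exponentials. Hence
$$\mathbb Er_i^2\lesssim\min(d,\log N)^2/\lambda^2.\tag{10}$$

*Proof of Corollary 1.* Fix $\varepsilon>0$, and choose a Lipschitz predictor $g$ with $\mathbb ED(f(x),g(x))\le\varepsilon$. In classification, take the coordinates of $g$ bounded away from zero, by mixing an $L^1$ approximation of $f$ with a small amount of the uniform distribution.

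On the range of $g$, the map $D(a,\cdot)$ is Lipschitz uniformly in $a$. Compare $f$ on each leaf with the value of $g$ at one of its points. By (10),
$$\frac1N\,\mathbb E\sum_{u\in\mathcal L(T_\lambda)}\Delta(u)\le\varepsilon+C_gd/\lambda.$$
For fixed $\lambda$ the partition is countable, so $k_\lambda/N\to0$ almost surely. The penalty divided by $N$ then tends to zero in expectation, by bounded convergence. Let $n\to\infty$, then $\lambda\to\infty$, then $\varepsilon\to0$. $\square$

*Proof of Corollary 2.* A leaf $u$ of $T_\lambda$ containing a sample point in $A$ satisfies $\Delta(u)\le H^2\sum_{i\in u}r_i^{2\beta}$.

(i) Cover $A$ at scale $1/\lambda$, where $\lambda\ge1$. By (M2), $\mathbb Ek_\lambda\le e\Lambda\lambda^s$. With $b=\min(d,\log n)$, Theorem 1 and (10) bound the risk by a constant times
$$H^2(b/\lambda)^{2\beta}+\frac{\Lambda\lambda^s\log n}{\eta n}.$$
Take $\lambda=(b^{2\beta}n/\log n)^{1/(2\beta+s)}$.

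(ii) Constants may now depend on all parameters except $n$ and $\lambda$. Start from $\Pi_1$, which has $2^d$ cells meeting the unit cube on average. For $t=1,2,4,\dots,\lambda/2$, replace each cell of $\Pi_t$ that meets $A$ by its subcells in $\Pi_{2t}$.

By (M1), $\mathbb E[\operatorname{vol}C_{2t}(z)^{-3/2}]\lesssim t^{3d/2}$. By Hölder's inequality, the expected number of cells created at stage $t$ is
$$\int\mathbb E\Big[\frac{\mathbf 1(C_t(z)\cap A\ne\emptyset)}{\operatorname{vol}C_{2t}(z)}\Big]dz\lesssim t^d\int e^{-t\operatorname{dist}_\infty(z,A)/3}\,dz\lesssim t^s.$$
The resulting pruning has $O(\lambda^s)$ leaves on average, and its leaves containing a sample point in $A$ are leaves of $T_\lambda$. Theorem 1 gives the bound $O(\lambda^{-2\beta}+\lambda^s\log n/n)$. Optimize over dyadic $\lambda$. $\square$

### 5.3 Proof of Theorem 2

Constants now depend on $d$ and $\beta$, and $L=\log n$. We keep the notation of Section 5.1. Expectations of quantities indexed by $i$ also average over $i\le N$.

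We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). With probability at least $1-N^{-3}$, the following holds.

**(B)** For every box and each of the two labels, the number of samples in the box with that label is within $C(\sqrt{\mu L}+L)$ of its expectation $\mu$.

Note that a node consists exactly of the sample points in its bounding box.

**Part (i).** Set
$$h=(\eta N)^{-1/(d+2)},\qquad r=L^{2d+2}h/\sqrt\eta,\qquad\delta=c_0(Nr^d)^{-1/2},$$
where $c_0$ is a small constant. Let $f$ be either $f_0(z)=(z_1+\dots+z_d)/(4d)$ or $f_0+\delta$.

Call a node *small* if its points have $\ell_\infty$ diameter at most $r$, and *large* otherwise. Let $\widehat g_i$ be the prediction for index $i$ computed, with $y_i$ withheld, in the subtree rooted at the maximal small node containing $i$. It uses only labels within distance $r$ of $x_i$. We claim that
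$$\mathbb E|\widehat p_i-\widehat g_i|=o(\delta).\tag{11}$$
If $r\ge1$, then $\widehat p_i=\widehat g_i$. Assume therefore that $r<1$.

By (M1) and a union bound over pairs, except with probability $O(N^{-3})$, the leaves of $T_{L^2/t}$ have $\ell_1$ diameter at most $t/\sqrt L$ for both $t\in\{h,r\}$. By Hoeffding's inequality, with the same exception, $|v|\bar\xi_v^2\lesssim L$ for all nodes. The exceptional events are negligible in the bounds below.

*Both predictors are accurate.* The leaves of $T_{L^2/h}$ refine the maximal small nodes. Apply Proposition 1 with these leaves, first to $\mathbf T$ and then to each subtree rooted at a maximal small node. By (M2),
$$\mathbb E(\widehat p_i-f_i)^2+\mathbb E(\widehat g_i-f_i)^2\lesssim h^2+\frac{(L^2/h)^dL}{\eta N}\lesssim L^{2d+1}h^2.\tag{12}$$

*The posterior rarely stops at a large node.* Take $T=T_{L^2/r}$. A large node $v$ is interior to $T$. Consider the lower and upper corner boxes of its bounding box, with sides divided by three. By (B), each contains at least $c|v|-CL$ sample points. The values of $f$ on the two corners differ by at least $r/(12d)$. Hence, for large $n$,
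$$\sum_{u\in\mathcal L_v}|u|(\bar f_u-\bar f_v)^2=\Delta(v)-\sum_{u\in\mathcal L_v}\Delta(u)\ge(c'|v|-CL)r^2.$$
If $s_v\ge N^{-4}$, then (9) and the bound on $|u|\bar\xi_u^2$ show that the left-hand side is $\lesssim|\mathcal L_v|L/\eta$. Thus
$$|v|\lesssim\frac{|\mathcal L_v|L}{\eta r^2}.$$
Let $\mathcal B$ be the union of the large nodes with $s_v\ge N^{-4}$. Summing over the maximal ones and using (M2),
$$\mathbb P(i\in\mathcal B)\lesssim\frac{L^{2d+1}}{\eta Nr^{d+2}}.\tag{13}$$

For $i\notin\mathcal B$, Lemma 1(b) shows that large nodes carry total weight $O(N^{-3})$ in $\widehat p_i$. Therefore $|\widehat p_i-\widehat g_i|\lesssim N^{-3}$. On $\mathcal B$, use Cauchy–Schwarz with (12) and (13):
$$\mathbb E|\widehat p_i-\widehat g_i|\lesssim\frac{L^{2d+1}h}{r\sqrt\eta}(Nr^d)^{-1/2}=\frac{(Nr^d)^{-1/2}}{L}.$$
This proves (11).

*A local predictor cannot distinguish the two functions.* Let $\widehat g^{(M)}(x)$ average the local predictors over the $M$ trees. It is a function of the features, the trees and the labels within distance $r$ of $x$.

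The Kullback–Leibler divergence between the laws of these data under $f_0$ and $f_0+\delta$ is $\lesssim\delta^2N(2r)^d$. For small $c_0$, their total variation distance is therefore at most $1/2$. Le Cam's two-point argument gives $\mathbb E|\widehat g^{(M)}(x)-f(x)|\ge\delta/4$ for one of the two functions.

By (11) and the triangle inequality, $\mathbb E|\widehat f_n^{(M)}(x)-f(x)|\ge\delta/8$ for this function. Finally,
$$R_n(f;\eta,M)\ge\frac{\delta^2}{64}\gtrsim\frac{\eta^{d/2+d/(d+2)}N^{-2/(d+2)}}{L^{2d(d+1)}},$$
which proves (i).

**Part (ii).** Fix $\gamma\in(0,1)$ such that $2/(d+2)+d\gamma<2\beta/(2\beta+d)$. Part (i) covers $\eta\ge n^{-\gamma}$. For $\eta<n^{-\gamma}$, take
$$m=\big\lceil n^{(1-\gamma/2)/(2\beta+d)}\big\rceil,\qquad f(z)=c_1m^{-\beta}\prod_{j=1}^d\sin(2\pi mz_j),$$
which belongs to $\mathcal H^\beta$ for small $c_1$. We show that AMF predicts almost zero.

Every box $Q$ satisfies $(\int_Qf)^2\le m^{-2\beta-d}\operatorname{vol}Q$. On (B), a node either has $|v|\lesssim L$, or has $|v|\asymp N\operatorname{vol}Q$ for its bounding box $Q$. In both cases,
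$$|v|\bar y_v^2\lesssim Nm^{-2\beta-d}+L\asymp Nm^{-2\beta-d}\asymp n^{\gamma/2}.\tag{14}$$

The posterior is unchanged if each $w_v$ is replaced by
$$w'_v=w_v\,e^{\eta\sum_{i\in v}y_i^2}=\exp\big(\eta|v|\bar y_v^2-\eta(L_v-S_v)\big).$$
Put $\theta=1/(8\log_2^2(2N))$. By (14) and Lemma 1(a), $|\log w_v'|\le\theta/2$ for all $v$ when $n$ is large.

Let $z_v$ be the prior expectation of $e^{\theta|\mathcal L(T)|}$ over prunings rooted at $v$. We claim that $z_v\le1+4\theta\log_2(2|v|)$. This holds at leaves. At an interior node $z_v=(e^\theta+z_{v0}z_{v1})/2$, so by induction
$$z_v-1\le\theta+2\theta\log_2(4|v0||v1|)+8\theta^2\log_2^2(2N)\le2\theta+4\theta\log_2|v|.$$
This proves the claim, and in particular $z_{\rm root}\le2$.

The posterior expectation of $e^{\theta|\mathcal L(T)|/2}$ is therefore at most $z_{\rm root}/(w'_{\rm root}/2)\le5$. By Jensen's inequality, the expected number of leaves satisfies $\sum_vq_v\lesssim L^2$. Lemma 1(b) and (14) now give, on (B),
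$$\frac1N\sum_i|\widehat p_i|\lesssim\frac1N\sum_vq_v\big(|v||\bar y_v|+2\big)\lesssim L^2m^{-\beta-d/2}.$$
Thus $\mathbb E|\widehat f_n^{(M)}(x)|=o(m^{-\beta})$ for every $M$, whereas $\mathbb E|f(x)|\asymp m^{-\beta}$. It follows that
$$R_n(f;\eta,M)\gtrsim m^{-2\beta}\asymp n^{-(1-\gamma/2)\,2\beta/(2\beta+d)},$$
which proves (ii). $\square$

### 5.4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* At step $t\ge2$, the root split is uniform on $[x_1,x_t]$. It isolates $x_t$ with probability at least $1/2$.

On this event the new root has the weight $w$ of the old root, whose averaged weight satisfies $\overline w\ge w/2$. The unlabeled leaf $\{t\}$ then receives posterior mass $\overline w/(w+\overline w)\ge1/3$. So the prediction in regression, or the probability given to the true class in classification, is at most $5/6$.

This quantity never exceeds $1$, so its expectation is at most $11/12$, for each tree and hence for the forest. By Jensen's inequality, the expected loss at step $t$ is at least $1/144$. $\square$

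*Proof of Theorem 3.* By (3),
$$\overline w_{\rm root}=\sum_T\prod_{u\in\mathcal L(T)}a_uw_u,$$
and the prediction is the corresponding mixture of forecasts.

At an insertion above $v$, the new parent has weight $w_v$ and the new leaf has averaged weight $1$. By (4), the averaged weight of the new parent equals the former value of $\overline w_v$. Insertions therefore leave $\overline w_{\rm root}$ unchanged.

Both losses are $\eta$-exp-concave. Hence revealing $y_t$ multiplies $\overline w_{\rm root}$ by
$$\sum_{v\ni t}q_ve^{-\eta\ell(\widehat y_v,y_t)}\le e^{-\eta\ell(\widehat f_{t-1}(x_t),y_t)}.$$
The initial value is $1$, so the cumulative loss is at most $-\eta^{-1}\log\overline w_{\rm root}$. It remains to show that, at all times and for every pruning,
$$\prod_{u\in\mathcal L(T)}a_u\ge\prod_{v\in T}\frac1{|v|}.\tag{15}$$

We use induction on time. Adding an index to existing nodes only decreases the right-hand side. Consider an insertion above a node $v$ of size $m$, and a pruning containing the new parent. Compare it with the pruning obtained by undoing the insertion, leaving aside the factors of the strict ancestors of the new parent.

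- If the new parent is a leaf, both sides are multiplied by $m/(m+1)$.
- If it is interior and $v$ is a leaf, both sides are multiplied by $1/(m+1)$.
- If both are interior, the left-hand side is unchanged and the right-hand side decreases.

This proves (15) and the first claim. The second follows from Lemma 1(a), which holds for every sequence of labels. $\square$
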